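# When does relaxing privacy enlarge the region of regular priors?

Claude

*Autonomous unpublished manuscript*

**Abstract.** ElSalamouny, Chatzikokolakis and Palamidessi associated with each query and privacy level $\epsilon$ a region of *regular* priors. On this region their *tight-constraints mechanism*, when it exists, is optimal for the binary gain among oblivious mechanisms. We ask for which queries the region grows with $\epsilon$. We show that this happens exactly when the tight-constraints mechanisms exist at all levels and each can be obtained by post-processing any less private one.

We then classify these queries in two families. A bipartite query graph has the property iff it is a product of paths. A distance-regular one has it iff it is a Hamming graph, a Doob graph, the pentagon, the heptagon or the Petersen graph.

For general queries, the levels at which no tight-constraints mechanism exists can form any finite union of bounded open intervals, up to an arbitrarily small change of the endpoints. Finally, for $\epsilon<\epsilon'$ and $\Delta\ge2$, the $\epsilon$-region lies in the $\epsilon'$-region for all query graphs of degree at most $\Delta$ iff $e^{\epsilon'}+(\Delta-1)e^{-\epsilon'}\ge\Delta e^{\epsilon}$. In particular the mechanism exists whenever $\epsilon\ge\ln(\Delta-1)$, and this bound is sharp.

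## 1 Introduction

The curator of a statistical database protects its participants by answering queries with random noise. Under *differential privacy* [1] the protection is measured by a parameter $\epsilon$, with larger values allowing more accurate answers. This parameter need not be fixed once and for all. The curator may relax it later, or may use different values for different users.

For a fixed $\epsilon$, the choice of the noise has been studied in depth. The truncated geometric mechanism answers a counting query optimally, whatever the user's prior [2], but such universally optimal mechanisms are exceptional [3]. ElSalamouny, Chatzikokolakis and Palamidessi [4, 5] therefore introduced a polytope of *$\epsilon$-regular* priors, together with a *tight-constraints mechanism* which, if it exists, is optimal on the whole polytope.

They also describe the region as growing with $\epsilon$ towards the space of all priors, and conclude that the mechanism exists above some threshold [4, Section 5.1]. The convergence and the conclusion are correct. The growth is only illustrated on examples, and it is the subject of this paper. We call a query *monotone* if its regions are nested, and we ask which queries are monotone.

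The question has an operational meaning. Suppose that a trusted analyst, Alice, is entitled to an answer at level $\epsilon'$, while Bob is entitled to one at a level $\epsilon<\epsilon'$. If their answers are drawn independently, they can learn more by pooling them. This is avoided if Bob's answer is computed from Alice's. We will see that the monotone queries are exactly those for which this can always be done while giving each user a tight-constraints mechanism.

Such releases at several levels are known for the geometric mechanism [6], for randomised response [7] and for Laplace noise [8]. In [9] several standard families of mechanisms are compared under post-processing, with both positive and negative results. These works examine given families. To our knowledge, no classification of the queries has been given.

A related line of work is the theory of *magnitude*, where the diagonal of a tight-constraints mechanism is known as a non-negative *weighting*. Leinster [11] showed that one exists on $n$ points when $\epsilon>\ln(n-1)$. For graphs of degree at most $\Delta$, diagonal dominance gives the condition $\epsilon>\ln(2\Delta-1)$. We obtain the optimal bound. We borrow from this theory the power series expansion of [12] and the variational principle of [13].

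**Contribution**

- We prove that monotonicity is equivalent to the release at several levels described above, and to a sign condition on an explicit matrix.
- We classify the monotone queries whose graph is bipartite. Their graphs are those of counting queries on disjoint groups of individuals. We also classify those whose graph is distance-regular, a class considered in [4, 10].
- We show that the set of levels without a tight-constraints mechanism can be prescribed almost freely. In particular, the least level at which the mechanism exists cannot in general be found by bisection.
- We find the exact increase of $\epsilon$ which guarantees the inclusion of the regions for all query graphs of bounded degree.

**Plan of the paper** Section 2 fixes the notation and states the results that we use. Section 3 introduces monotone queries, and Section 4 gives the two classifications. Section 5 deals with arbitrary queries. Section 6 applies the results to sum queries, and Section 7 concludes. Proofs which are not in the text are in the appendix.

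## 2 Preliminaries

### 2.1 Queries and mechanisms

Two results of a query are *adjacent*, written $i\sim j$, if they are distinct and come from databases differing in one record. This defines a finite connected graph $G$ with distance $d$. We assume that $G$ has at least two vertices.

Every such graph comes from a query. Take a walk $\omega_0,\dots,\omega_u$ which traverses all edges, and map a database of $u$ bits with $c$ ones to $\omega_c$. We therefore identify a query with its graph.

An (oblivious) *mechanism* is a stochastic matrix $X$ with rows indexed by the results. It is $\epsilon$-differentially private if $x_{io}\le e^\epsilon x_{jo}$ for all $i\sim j$ and all outputs $o$. A *remap* is a stochastic matrix $R$, and it turns $X$ into $XR$. Optimality refers to the binary gain, that is, to the probability of guessing the true result with the best remap.

### 2.2 Regular priors and tight-constraints mechanisms

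Unless stated otherwise, $\alpha=e^{-\epsilon}$. The *privacy-constraints matrix* $\Phi_\epsilon$ has entries $\alpha^{d(i,k)}$. A prior $\boldsymbol\pi$, written as a row vector, is *$\epsilon$-regular* if $\boldsymbol\pi=\boldsymbol y\Phi_\epsilon$ for some $\boldsymbol y\ge0$. We denote the region of these priors by $\mathcal P_\epsilon$. The definition also makes sense for $\epsilon=0$, and $\mathcal P_0$ contains only the uniform prior.

A *tight-constraints mechanism* is a matrix $\Phi_\epsilon\operatorname{Diag}(\boldsymbol w)$ with $\boldsymbol w\ge0$ and $\Phi_\epsilon\boldsymbol w=\mathbf 1$. We use the following facts from [4].

- **(F1)** If $\boldsymbol\pi\in\mathcal P_\epsilon$ and $i\sim j$, then $\pi_j\le e^\epsilon\pi_i$.
- **(F2)** A tight-constraints mechanism exists iff the uniform prior is $\epsilon$-regular.
- **(F3)** If one exists, then an $\epsilon$-differentially private mechanism is optimal on all of $\mathcal P_\epsilon$ iff it can be remapped to a tight-constraints mechanism.

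Let $H_\epsilon$ be the symmetric matrix with diagonal entries $1+(\deg i-1)\alpha^2$, with entry $-\alpha$ for adjacent results, and with zeros elsewhere. For $i\ne k$, suppose that $c$ neighbours of $i$ are closer to $k$ than $i$ is, and that $c'$ are equally far. Note that $c\ge1$. Direct multiplication gives

$$(H_\epsilon\Phi_\epsilon)_{ii}=1-\alpha^2,\qquad (H_\epsilon\Phi_\epsilon)_{ik}=-\alpha^{d(i,k)}\big[(c-1)(1-\alpha^2)+c'\alpha(1-\alpha)\big]\le0. \tag{1}$$

On a tree we have $c=1$ and $c'=0$, which gives the known formula $\Phi_\epsilon^{-1}=H_\epsilon/(1-\alpha^2)$ [14].

### 2.3 Graphs

All products of graphs are Cartesian. The *interval* $[k,i]$ is the set of vertices on shortest paths from $k$ to $i$. An induced subgraph $Y$ is *convex* if it contains the intervals between its vertices. It is *gated* if, in addition, every vertex $j$ has a *gate* $g(j)\in Y$ with $d(j,k)=d(j,g(j))+d(g(j),k)$ for all $k\in Y$.

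A connected bipartite graph is *median* iff it satisfies the following two conditions (see [15]).

- No two vertices have three common neighbours.
- Whenever two neighbours of $k$ are both closer to $i$ than $k$ is, they have a common neighbour at distance $d(i,k)-2$ from $i$.

The *banner* is the 4-cycle with one pendant edge. For distance-regular graphs and their parameters we refer to [18]. We use three published results.

- **(G1)** Convex subgraphs of median graphs are gated [15].
- **(G2)** A finite median graph is a product of trees iff it has no convex banner [16].
- **(G3)** If the distance matrix of a distance-regular graph has exactly one positive eigenvalue, then the graph is one of the following [17]: a cocktail party graph, a halved cube, a Johnson graph, a Chang graph, the Schläfli graph, the Gosset graph, a Hamming graph, a Doob graph, a double odd graph, a cycle, the icosahedron, the dodecahedron, or the Petersen graph.

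## 3 Monotone queries

In this section we define monotonicity and give the tools for testing it.

**Definition 1 (monotone query).** *Let $\epsilon_0\ge0$. A query is* monotone above $\epsilon_0$ *if $\mathcal P_\epsilon\subseteq\mathcal P_{\epsilon'}$ whenever $\epsilon_0<\epsilon<\epsilon'$. It is* monotone *if it is monotone above $0$.*

Let $\Psi_\epsilon=-\mathrm d\Phi_\epsilon/\mathrm d\epsilon$, whose entries are $d(i,k)\alpha^{d(i,k)}$. When $\Phi_\epsilon$ is invertible we define the *generator*

$$L_\epsilon=\Psi_\epsilon\,\Phi_\epsilon^{-1}.$$

**Lemma 1 (generator criterion).** *A query is monotone above $\epsilon_0$ iff, for every $\epsilon>\epsilon_0$, the matrix $\Phi_\epsilon$ is invertible and the off-diagonal entries of $L_\epsilon$ are non-negative. If $L_\epsilon$ has a negative off-diagonal entry, then $\mathcal P_\epsilon\not\subseteq\mathcal P_{\epsilon+s}$ for all small $s>0$.*

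The entries of $L_\epsilon$ are rational functions of $\alpha$, so the criterion can be checked effectively for any given query. It also leads to the operational meaning announced in the introduction.

**Proposition 1 (release at several levels).** *A query is monotone iff there is a tight-constraints mechanism $X_\epsilon$ for each $\epsilon>0$ such that, whenever $\epsilon<\epsilon'$, we have $X_\epsilon=X_{\epsilon'}R$ for some remap $R$.*

Nothing is gained by using the other optimal mechanisms of (F3). Suppose that $X$ is $\epsilon$-differentially private and $XR$ is a tight-constraints mechanism. The inequalities $x_{io}\ge\alpha^{d(i,k)}x_{ko}$ must then be equalities whenever $r_{ok}>0$. So $X$ only splits the columns of $XR$ into proportional parts, and each of the two mechanisms can be remapped to the other.

**Lemma 2 (products and subgraphs).** *A product of graphs is monotone above $\epsilon_0$ iff all its factors are. If a graph is monotone above $\epsilon_0$, then so are its gated subgraphs.*

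For large $\epsilon$, the generator is governed by the shape of the intervals. Fix a vertex $k$ and order the vertices by $j\le i$ iff $j\in[k,i]$. This order is graded by the distance from $k$, and its atoms are the neighbours of $k$. Its Möbius function $\mu_k$ is determined by $\mu_k(k)=1$ and $\sum_{j\le i}\mu_k(j)=0$ for $i\ne k$. We define

$$\beta(i,k)=\sum_{j\in[k,i]}d(i,j)\,\mu_k(j).$$

**Lemma 3 (leading term).** *As $\alpha\to0$,*

$$(L_\epsilon)_{ik}=\beta(i,k)\,\alpha^{d(i,k)}+O(\alpha^{d(i,k)+1}).$$

*Hence a query which is monotone above some $\epsilon_0$ has $\beta(i,k)\ge0$ for all $i\ne k$.*

For example, if $d(i,k)=2$ and the two results have $c$ common neighbours, then

$$\beta(i,k)=2-c. \tag{2}$$

Three common neighbours therefore suffice to destroy monotonicity.

## 4 Classification of monotone queries

### 4.1 Bipartite graphs

In a bipartite graph, the inequalities of Lemma 3 force the first steps of the shortest paths between two results to span a cube.

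**Lemma 4 (cubes).** *Let $G$ be bipartite with $\beta(i,k)\ge0$ for all $i\ne k$. Then for all $i,k$ and every set $S$ of atoms of $[k,i]$, there is $j\in[k,i]$ such that $[k,j]$ is a Boolean lattice whose set of atoms is $S$. In particular, $G$ is median.*

With this lemma we can determine the exact range of levels on which the regions are nested.

**Theorem 1 (bipartite queries).** *A bipartite query graph is monotone above $\epsilon_0$ iff it is a product of trees, each of maximum degree at most $1+e^{2\epsilon_0}$. In particular, it is monotone iff it is a product of paths.*

*If it is not a product of trees, then for every sufficiently large $\epsilon$ we have $\mathcal P_\epsilon\not\subseteq\mathcal P_{\epsilon+s}$ for all small $s>0$.*

*Proof.* Consider first the banner, with cycle $k,a,i,a'$ and pendant edge $kb$. Write $\boldsymbol e_j$ for the unit vectors. Multiplying by $\Phi_\epsilon$ shows that column $k$ of its inverse is

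$$\frac{\boldsymbol e_k-\alpha\boldsymbol e_a-\alpha\boldsymbol e_{a'}+\alpha^2\boldsymbol e_i}{(1-\alpha^2)^2}+\frac{\alpha^2\boldsymbol e_k-\alpha\boldsymbol e_b}{1-\alpha^2}.$$

Hence $(L_\epsilon)_{ik}=-\alpha^4/(1-\alpha^2)<0$, and the banner is not monotone above any level.

Now let $G$ be bipartite and monotone above $\epsilon_0$. It is median by Lemmas 3 and 4. It has no convex banner by (G1) and Lemma 2. By (G2) it is a product of trees.

By Lemma 2 it remains to examine a single tree. There (1) gives, for $i\ne k$,

$$(L_\epsilon)_{ik}=\frac{(\Psi_\epsilon H_\epsilon)_{ik}}{1-\alpha^2}=\alpha^{d(i,k)}\,\frac{1-(\deg k-1)\alpha^2}{1-\alpha^2}.$$

These entries are non-negative for all $\epsilon>\epsilon_0$ iff every degree is at most $1+e^{2\epsilon_0}$.

Finally, for large $\epsilon$ the matrix $\Phi_\epsilon$ is invertible and each entry of $L_\epsilon$ has a constant sign. If $G$ is not a product of trees, it is not monotone above any level. So one off-diagonal entry is negative for all large $\epsilon$, and Lemma 1 applies. □

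A product of paths is the graph of a query which returns one count for each of several disjoint groups of individuals. Its tight-constraints mechanism applies the truncated geometric mechanism to each count independently. Thus, among bipartite graphs, the positive result of [6] and its products are the only ones.

### 4.2 Distance-regular graphs

On a distance-regular graph the rows of $\Phi_\epsilon$ have equal sums, so a tight-constraints mechanism exists at every level. Monotonicity is nevertheless rare.

Recall that a *Hamming graph* is a product of copies of one complete graph. A *Doob graph* is a product of one or more Shrikhande graphs and any number of copies of $K_4$.

**Theorem 2 (distance-regular queries).** *A distance-regular query graph is monotone iff it is a Hamming graph, a Doob graph, the cycle $C_5$, the cycle $C_7$ or the Petersen graph.*

*Proof.* Let $G$ be monotone, with distance matrix $D$. The symmetric matrix $\Phi_\epsilon$ is always invertible and tends to the identity as $\epsilon\to\infty$, so it is always positive definite. We apply Schoenberg's argument [19]. For $\boldsymbol c\perp\mathbf 1$,

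$$0\le\boldsymbol c^T\Phi_\epsilon\boldsymbol c=-\epsilon\,\boldsymbol c^TD\boldsymbol c+O(\epsilon^2).$$

So $D$ is negative semidefinite on a hyperplane, and has exactly one positive eigenvalue. We can therefore go through the list in (G3).

- In cocktail party graphs, halved cubes, Johnson graphs and the Chang, Schläfli and Gosset graphs, two vertices at distance 2 have at least four common neighbours. The only exceptions are complete graphs and $C_4$, which are Hamming graphs. All others are excluded by (2).
- Double odd graphs and even cycles are bipartite. If such a graph is monotone, it is a regular product of paths by Theorem 1, and hence a hypercube.
- Let $i,k$ be antipodal in the icosahedron. The interval $[k,i]$ has five atoms, and five elements of rank 2, each above two atoms. So $\beta(i,k)=3-10+5<0$.
- In the dodecahedron, shortest paths of length at most 3 are unique. Two vertices at distance 4 are joined by exactly two shortest paths, which are internally disjoint. For such a pair $\beta=4-2\cdot3<0$.

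This leaves the Hamming and Doob graphs, the Petersen graph and the odd cycles. Appendix B shows that all of these are monotone, except for the odd cycles of length at least 9. □

## 5 Arbitrary queries

We now consider how badly monotonicity can fail, and how much of it survives.

### 5.1 Existence of the tight-constraints mechanism

The *gap set* of a query is the set of levels $\epsilon>0$ at which it has no tight-constraints mechanism. Apart from finitely many levels, the equation $\Phi_\epsilon\boldsymbol w=\mathbf 1$ has a unique solution, which is rational in $\alpha$ and tends to $\mathbf 1$ as $\alpha\to0$. Hence the gap set is always a finite union of bounded intervals and points.

It need not be an initial segment. For instance, the known weighting of complete bipartite graphs [12] shows that the gap set of $K_{3,4}$ is $(\ln2,\ln3)$. In fact almost anything can occur.

**Theorem 3 (gap sets).** *Let $0<s_1<t_1<\dots<s_r<t_r$ and $\eta>0$. There is a query whose gap set is exactly $\bigcup_{l=1}^r(s'_l,t'_l)$, where $|s'_l-s_l|<\eta$ and $|t'_l-t_l|<\eta$ for all $l$.*

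By (F2), a user with the uniform prior can thus leave and re-enter the region any finite number of times as privacy is relaxed.

### 5.2 A sharp bound in terms of the degree

Regularity is a global condition on a prior. The next result gives a sufficient condition which involves only each result and its neighbours. It is necessary on trees, so in this sense trees are the worst case.

**Proposition 2 (local criterion).** *Let $\epsilon>0$. A prior $\boldsymbol\pi$ is $\epsilon$-regular if $\boldsymbol\pi H_\epsilon\ge0$, that is, if*

$$\sum_{j\sim i}\pi_j\le\big(e^\epsilon+(\deg i-1)e^{-\epsilon}\big)\,\pi_i\qquad\text{for all } i.$$

**Theorem 4 (inclusion of regions).** *Let $\Delta\ge2$ be an integer and let $0\le\epsilon<\epsilon'$. Then $\mathcal P_\epsilon\subseteq\mathcal P_{\epsilon'}$ holds for every query graph of maximum degree at most $\Delta$ iff*

$$e^{\epsilon'}+(\Delta-1)e^{-\epsilon'}\ \ge\ \Delta\,e^{\epsilon}. \tag{3}$$

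Thus an increase of $\epsilon$ by $\ln\Delta$ never removes a prior from the region. Letting $\epsilon\to\infty$ shows that no smaller positive constant has this property. The case $\epsilon=0$ settles the existence problem for bounded degree.

**Corollary 1.** *Let $\epsilon>0$. Every query graph of maximum degree at most $\Delta$ has a tight-constraints mechanism at level $\epsilon$ iff $\epsilon\ge\ln(\Delta-1)$. If the inequality is strict, then $\Phi_\epsilon$ is invertible and the mechanism is unique.*

*Proof.* For the levels $0$ and $\epsilon$, condition (3) reads $(e^\epsilon-1)(e^\epsilon-\Delta+1)\ge0$. The first claim follows by (F2).

If $\epsilon>\ln(\Delta-1)$, the column sums $(1-\alpha)(1-(\deg i-1)\alpha)$ of $H_\epsilon$ are positive, and hence so are those of $H_\epsilon\Phi_\epsilon$. By (1) this matrix is strictly diagonally dominant by columns, so it is invertible. □

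Strictness is needed for invertibility. The singular example in [4, Appendix B] is the graph $K_{4,4}$ at $\epsilon=\ln3$, which lies exactly on the boundary.

## 6 Case-study: sum queries

Consider the sum of $u\ge1$ values in $\{0,\dots,v\}$, where $v\ge1$. This is the query evaluated numerically in [4]. Its results are $0,\dots,uv$, and $d(i,k)=\lceil|i-k|/v\rceil$.

**Proposition 3.** *The sum query is monotone iff $u=1$ or $v=1$. If $u\ge2$ and $v\ge3$, it is not monotone above any level.*

The second claim follows from (2), because the results $0$ and $v+1$ have $v$ common neighbours. For every sufficiently large $\epsilon$, the prior proportional to $e^{-\epsilon\lceil k/v\rceil}$ is regular, but ceases to be so when $\epsilon$ is increased slightly. The same argument rules out monotonicity for histograms with at least four bins and two individuals.

On the positive side, the degree of the sum query is at most $2v$. Whatever the number of individuals, its tight-constraints mechanism therefore exists for all $\epsilon\ge\ln(2v-1)$, and $\mathcal P_\epsilon\subseteq\mathcal P_{\epsilon+\ln 2v}$. We do not claim that these bounds are the best for this particular family.

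## 7 Conclusion and future work

We have studied how the region of regular priors of [4] depends on the privacy level. Its growth is equivalent to the possibility of serving all levels with tight-constraints mechanisms derived from one another. We have classified the queries with this property among bipartite and distance-regular graphs. In general even the existence of the mechanism can alternate almost arbitrarily, but only below the sharp bound $\ln(\Delta-1)$.

For graphs outside the two families, Lemma 1 gives a test, but we have no structural classification. Vertex-transitive graphs are a natural next case. It would also be useful to know how much utility must be lost when a query that is not monotone is released at several levels.

# Appendix

## A Proofs

**Proof of Lemma 1:**

The inclusion $\mathcal P_\epsilon\subseteq\mathcal P_{\epsilon'}$ means that

$$\Phi_\epsilon=P\,\Phi_{\epsilon'}\quad\text{for some entrywise non-negative matrix } P. \tag{4}$$

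Suppose that the query is monotone above $\epsilon_0$. If $\Phi_{\epsilon'}$ were singular for some $\epsilon'>\epsilon_0$, then by (4) so would be $\Phi_\epsilon$ for all $\epsilon\in(\epsilon_0,\epsilon')$. This is impossible, because $\det\Phi_\epsilon$ is a polynomial in $\alpha$ with constant term 1.

Wherever $\Phi_\epsilon$ is invertible, we have $\Phi_\epsilon\Phi_{\epsilon+s}^{-1}=I+sL_\epsilon+O(s^2)$. This proves the necessity of the sign condition, and also the last claim.

Conversely, assume the conditions and let $\epsilon_0<\epsilon<\epsilon'$. For $0\le s\le\epsilon'-\epsilon$ put $P(s)=\Phi_{\epsilon'-s}\Phi_{\epsilon'}^{-1}$. Then $P'(s)=L_{\epsilon'-s}P(s)$ and $P(0)=I$. Choose $\lambda$ so that $L_{\epsilon'-s}+\lambda I\ge0$ entrywise on this range. The matrix $e^{\lambda s}P(s)$ solves a linear differential equation with non-negative coefficients, so by Picard iteration it is entrywise at least $I$. Hence (4) holds, and moreover $P$ has a positive diagonal. □

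**Proof of Proposition 1:**

Where it is defined, let $\boldsymbol w_\epsilon=\Phi_\epsilon^{-1}\mathbf 1$. Its entries are rational functions of $\alpha$ with value 1 at $\alpha=0$, so they have finitely many zeros.

Let the query be monotone. For $\epsilon<\epsilon'$, the matrix $P=\Phi_\epsilon\Phi_{\epsilon'}^{-1}$ is non-negative with a positive diagonal, by the previous proof. Letting $\epsilon\to0$ gives $\boldsymbol w_{\epsilon'}\ge0$, for every $\epsilon'>0$. We also have $\boldsymbol w_{\epsilon'}=P^T\boldsymbol w_\epsilon$. An entry vanishing at $\epsilon'$ would therefore vanish at all smaller levels, which is impossible.

So $W_\epsilon=\operatorname{Diag}(\boldsymbol w_\epsilon)$ has a positive diagonal. Put $X_\epsilon=\Phi_\epsilon W_\epsilon$ and $R=W_{\epsilon'}^{-1}P^TW_\epsilon$. Then $R\ge0$, $R\mathbf 1=\mathbf 1$ and $X_{\epsilon'}R=X_\epsilon$.

Conversely, let $X_\epsilon=\Phi_\epsilon W_\epsilon$ be a family as in the statement. All but finitely many of its members are invertible. Every $X_{\epsilon'}$ is a left factor of an invertible member, so all of them are invertible. Transposing $\Phi_\epsilon=\Phi_{\epsilon'}W_{\epsilon'}RW_\epsilon^{-1}$ gives (4). □

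**Proof of Lemma 2:**

The privacy-constraints matrix of a product of two graphs is $\Phi^{(1)}\otimes\Phi^{(2)}$, and its generator is $L^{(1)}\otimes I+I\otimes L^{(2)}$. The first claim follows from Lemma 1.

Let $Y$ be gated and assume (4). For $i,k\in Y$,

$$e^{-\epsilon d(i,k)}=\sum_jP_{ij}\,e^{-\epsilon'd(j,g(j))}\,e^{-\epsilon'd(g(j),k)}.$$

Grouping the terms by their gate gives (4) for $Y$. □

**Proof of Lemma 3:**

As in [12], for small $\alpha$ we expand $\Phi_\epsilon^{-1}=\sum_{r\ge0}(I-\Phi_\epsilon)^r$. Its entry $(j,k)$ is a sum over all sequences $k=j_0,\dots,j_r=j$ whose consecutive terms are distinct. Each sequence contributes $(-1)^r\alpha^\ell$, where $\ell=\sum_ld(j_{l-1},j_l)$.

We have $\ell\ge d(j,k)$, with equality iff the sequence is a chain in the order based at $k$. By Philip Hall's formula, the signed number of these chains is $\mu_k(j)$. Hence

$$(\Phi_\epsilon^{-1})_{jk}=\mu_k(j)\,\alpha^{d(j,k)}+O(\alpha^{d(j,k)+1}).$$

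Multiply by $d(i,j)\alpha^{d(i,j)}$ and sum over $j$. Only the vertices $j\in[k,i]$ contribute to the order $\alpha^{d(i,k)}$. □

**Proof of Lemma 4:**

By (2) and bipartiteness, two vertices have at most two common neighbours.

Fix $k$. For a set $S$ of neighbours of $k$, there is at most one vertex $j_S$ such that $[k,j_S]$ is Boolean with atoms $S$. This follows by induction on $|S|$: for distinct $a,b\in S$, the vertex $j_S$ is the common neighbour of $j_{S\setminus\{a\}}$ and $j_{S\setminus\{b\}}$ other than $j_{S\setminus\{a,b\}}$. When $j_S$ exists, it has rank $|S|$, and the elements of $[k,j_S]$ are the $j_T$ with $T\subseteq S$.

We prove the statement for all pairs $i,k$ by induction on $n=d(i,k)$. It holds for $n\le2$ by the bound on common neighbours. Let $n\ge3$, and let $K$ be the family of sets $S$ such that $j_S$ exists and $j_S<i$. This is a simplicial complex on the atoms of $[k,i]$, and its faces have at most $n-1$ elements.

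*Step 1: a formula for $\beta$.* Let $k<j<i$. By the induction hypothesis, the sets $S$ with $j_S\le j$ are exactly the subsets of the non-empty set of atoms below $j$. The sum of $(-1)^{|S|}$ over them is therefore zero. Comparing with the recursion which defines $\mu_k$, we get $\mu_k(j_S)=(-1)^{|S|}$ for $S\in K$, and $\mu_k(j)=0$ for all other $j<i$. Thus

$$\beta(i,k)=n+\sum_{\emptyset\ne S\in K}(-1)^{|S|}(n-|S|). \tag{5}$$

*Step 2: the local structure of $K$.* For an atom $a$, let $N(a)=\{b\ne a:\{a,b\}\in K\}$, and let $T\subseteq N(a)$. The vertices $j_{\{a,b\}}$ with $b\in T$ are distinct atoms of $[a,i]$. By the induction hypothesis they are the atoms of a Boolean interval $[a,p]$ with $p\le i$.

The vertex $p$ has rank $|T|+1$ and lies above all of $T\cup\{a\}$. Taking $T=N(a)$ gives $|N(a)|\le n-1$. If $|T|\le n-2$, then $p<i$, and the induction hypothesis for $[k,p]$ gives

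$$T\cup\{a\}\in K. \tag{6}$$

*Step 3: the components of $K$.* Call a connected component of $K$ *complete* if any two of its vertices form a face. By Step 2, a complete component has $s\le n$ vertices, and all its subsets of size at most $n-1$ are faces. Its contribution to the sum in (5) is

$$\sum_{r=1}^s(-1)^r\binom sr(n-r)=\begin{cases}-(n-1)&\text{if } s=1,\\-n&\text{if } s\ge2,\end{cases}$$

where a term with $r=n$ is zero in any case.

If $n\ge4$, then (6) with $|T|=2$ shows that all components are complete. If $n=3$, then $K$ is a graph of degree at most 2. A component with $s$ vertices and $e\le s$ edges contributes $e-2s$, which is at most $-4$ unless the component is complete. All contributions are negative, so $\beta(i,k)\ge0$ again forces all components to be complete.

Two or more components would give $\beta(i,k)\le n-2(n-1)<0$. Hence $K$ consists of one complete component, with $s\le n$ vertices.

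*Step 4: conclusion.* If $s<n$, every set of atoms is in $K$ and we are done. If $s=n$, every proper subset is in $K$, and it remains to show that $[k,i]$ is Boolean.

For each atom $a$, Step 2 with $T=N(a)$ gives $p=i$. So $[a,i]$ is Boolean with $2^{n-1}$ elements. These must be $i$ and the $2^{n-1}-1$ vertices $j_S$ with $a\in S\in K$. Every element of $[k,i]$ other than $k$ lies in some $[a,i]$. Hence $[k,i]$ consists of the vertices $j_S$ with $S\in K$, ordered by inclusion, and the top element $i$. This is a Boolean lattice.

The case $|S|=2$, together with the bound on common neighbours, says that $G$ is median. □

**Proof of Theorem 3:**

The gap set of a product is the union of the gap sets of its factors. Indeed, the tensor product of non-negative solutions for the factors is a solution for the product. Conversely, suppose that $\boldsymbol w\ge0$ solves $(\Phi^{(1)}\otimes\Phi^{(2)})\boldsymbol w=\mathbf 1$. For any fixed $j$, the numbers $\sum_l\Phi^{(2)}_{jl}w_{(k,l)}$ form a solution for the first factor, and similarly for the second. It is therefore enough to treat one interval $(s,t)$.

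For a positive integer $N$ define

$$\gamma(\epsilon)=e^\epsilon-1+N(1-e^{-\epsilon}).$$

We have $\gamma(0)=0$ and $\gamma'\ge2\sqrt N$. Let $a$ and $b$ be the least even integers that are at least $\gamma(s)$ and $\gamma(t)$ respectively. Then $s'=\gamma^{-1}(a)$ and $t'=\gamma^{-1}(b)$ are within $1/\sqrt N$ of $s$ and $t$. Choose $N$ so large that $1/\sqrt N<\eta$ and $a<b$. Put $h=b+1$ and $n=N+2h-1$.

The graph consists of four copies $A_1,A_2,B_1,B_2$ of $\mathbb Z_n$. We call $A=A_1\cup A_2$ and $B=B_1\cup B_2$ its sides. It has the following edges, and no others.

- Within each $A_l$, distinct $x,y$ are adjacent unless $y-x\in\{\pm1,\dots,\pm a/2\}$.
- Within each $B_l$, the same rule holds with $b$ in place of $a$.
- For all $l,l'$, the vertices $x\in A_l$ and $y\in B_{l'}$ are adjacent iff $y-x\in\{0,\dots,h-1\}$.

The closed neighbourhood of a vertex misses at most $b$ vertices of its own copy. Since $2b<n$, distances within a copy are at most 2. Since $b<h$, distances between the two sides are also at most 2. Vertices $x\in A_1$ and $y\in A_2$ have a common neighbour iff $y-x\in\{-(h-1),\dots,h-1\}$, and are at distance 3 otherwise. The same holds in $B$.

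For a row of $\Phi_\epsilon$ indexed by $A$, the sums over its own side and over the other side are therefore

$$\sigma_A=1+(n-1-a)\alpha+(a+2h-1)\alpha^2+N\alpha^3,\qquad \sigma=2h\alpha+2(n-h)\alpha^2.$$

For a row indexed by $B$ they are $\sigma_B$, defined with $b$ in place of $a$, and the same $\sigma$. Expanding gives

$$\sigma_A-\sigma=\alpha(1-\alpha)(\gamma(\epsilon)-a),\qquad\sigma_B-\sigma=\alpha(1-\alpha)(\gamma(\epsilon)-b).$$

The matrix $\Phi_\epsilon$ is symmetric and its blocks have constant row sums. So averaging a solution of $\Phi_\epsilon\boldsymbol w=\mathbf 1$ over each side gives another solution. A mechanism thus exists iff there are $w_A,w_B\ge0$, not both zero, with

$$\sigma_Aw_A+\sigma w_B=\sigma w_A+\sigma_Bw_B.$$

This holds iff $(\sigma_A-\sigma)(\sigma_B-\sigma)\ge0$. The gap set is therefore $\{\epsilon:a<\gamma(\epsilon)<b\}=(s',t')$. □

**Proof of Proposition 2:**

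We omit the subscript $\epsilon$. By the hypothesis, a zero of $\boldsymbol\pi$ would spread to its neighbours, so $\boldsymbol\pi>0$.

Following the variational approach of [13], minimise $\frac12\boldsymbol y\Phi\boldsymbol y^T-\boldsymbol y\boldsymbol\pi^T$ over $\boldsymbol y\ge0$. The minimum is attained, because $\boldsymbol y\Phi\boldsymbol y^T\ge\|\boldsymbol y\|^2$ on this set. At a minimiser, the vector $\boldsymbol f=\boldsymbol y\Phi-\boldsymbol\pi$ satisfies $\boldsymbol f\ge0$ and $f_iy_i=0$ for all $i$. We claim that $\boldsymbol f=0$.

Otherwise, let $\lambda=\max_if_i/\pi_i>0$ and $\boldsymbol g=\lambda\boldsymbol\pi-\boldsymbol f\ge0$. Let $i$ be any vertex with $g_i=0$. Then $f_i>0$, so $y_i=0$, and (1) gives

$$-\alpha\sum_{j\sim i}g_j=(\boldsymbol gH)_i=(\lambda+1)(\boldsymbol\pi H)_i-\sum_{k\ne i}(H\Phi)_{ik}\,y_k\ \ge\ 0.$$

So $\boldsymbol g$ vanishes at all neighbours of $i$, and by connectedness everywhere. Then $\boldsymbol f=\lambda\boldsymbol\pi>0$, which forces $\boldsymbol y=0$ and $\boldsymbol f=-\boldsymbol\pi$. This is a contradiction. □

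**Proof of Theorem 4:**

In this proof $\alpha=e^{-\epsilon'}$ and $t=e^{-\epsilon}$, so that $\alpha<t\le1$. Condition (3) says that

$$\kappa=1+(\Delta-1)\alpha^2-\Delta\alpha/t$$

is non-negative. If it holds and $\boldsymbol\pi\in\mathcal P_\epsilon$, then by (F1)

$$(\boldsymbol\pi H_{\epsilon'})_i\ \ge\ \big[1-\alpha^2-(\alpha/t-\alpha^2)\deg i\big]\pi_i\ \ge\ \kappa\pi_i\ \ge\ 0.$$

Proposition 2 gives $\boldsymbol\pi\in\mathcal P_{\epsilon'}$.

Now suppose that $\kappa<0$. Join two vertices $i,k$ by $\Delta$ internally disjoint paths of length $m$. Let $\boldsymbol h_i,\boldsymbol h_k$ be the corresponding columns of $H_{\epsilon'}$, and put $\zeta=(\Delta-1)\alpha^m$. The graph is bipartite, and every vertex other than $i,k$ has a unique shortest path to each of them. So (1) gives

$$\Phi_{\epsilon'}\boldsymbol h_k=(1-\alpha^2)(\boldsymbol e_k-\zeta\boldsymbol e_i),\qquad\Phi_{\epsilon'}\boldsymbol h_i=(1-\alpha^2)(\boldsymbol e_i-\zeta\boldsymbol e_k).$$

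Let $\boldsymbol c=\boldsymbol h_k+\zeta\boldsymbol h_i$. For large $m$ we have $\Phi_{\epsilon'}\boldsymbol c=(1-\alpha^2)(1-\zeta^2)\boldsymbol e_k\ge0$, so every $\epsilon'$-regular prior satisfies $\boldsymbol\pi\boldsymbol c\ge0$. On the other hand,

$$(\Phi_\epsilon\boldsymbol c)_i=\kappa\,t^m+\zeta\big[1+(\Delta-1)\alpha^2-\Delta\alpha t\big].$$

This is negative for large $m$, because $\alpha<t$. So the normalised row $i$ of $\Phi_\epsilon$ lies in $\mathcal P_\epsilon$ but not in $\mathcal P_{\epsilon'}$. □

**Proof of Proposition 3:**

For $v=1$ the graph is a path, and for $u=1$ it is complete. Both are monotone by Theorems 1 and 2. The case $u\ge2$, $v\ge3$ was treated in Section 6.

Let $v=2$ and $n=2u\ge4$. For $0<i<n$ we have $d(i+1,k)-d(i-1,k)=\operatorname{sgn}(i-k)$. Hence

$$\varphi_1(k)=d(n,k)-d(n-2,k)-d(2,k)+d(0,k)$$

is 0 for $k\in\{0,n\}$ and at least 1 elsewhere. The function

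$$\varphi_2(k)=d(1,k)-d(0,k)+d(n-1,k)-d(n,k)$$

is 1 for $k\in\{0,n\}$ and at least $-2$ elsewhere. So $3\varphi_1+\varphi_2\ge1$, and this function has the form $\sum_ic_i\,d(i,k)$ with $\sum_ic_i=0$.

For small $\epsilon$, all entries of $\boldsymbol c^T\Phi_\epsilon=-\epsilon(3\varphi_1+\varphi_2)+O(\epsilon^2)$ are negative. A solution $\boldsymbol w\ge0$ of $\Phi_\epsilon\boldsymbol w=\mathbf 1$ would give $0=\boldsymbol c^T\Phi_\epsilon\boldsymbol w<0$. So there is no tight-constraints mechanism for small $\epsilon$, and Proposition 1 shows that the query is not monotone. □

## B On the remaining distance-regular graphs

Let $J$ be the all-ones matrix, and let $A_r$ be the 0–1 matrix of the pairs at distance $r$. In a distance-regular graph the $A_r$ span a commutative algebra, whose multiplication table depends only on the intersection array [18]. If $\lambda(\alpha)$ is an eigenvalue of $\Phi_\epsilon$, then the corresponding eigenvalue of $L_\epsilon$ is $\alpha\lambda'(\alpha)/\lambda(\alpha)$. We apply Lemma 1 in each case.

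**Hamming and Doob graphs.** For the complete graph on $n$ vertices, the eigenvalues of $\Phi_\epsilon$ are $1+(n-1)\alpha$ and $1-\alpha$. The off-diagonal entries of $L_\epsilon$ are

$$\frac{\alpha}{(1-\alpha)(1+(n-1)\alpha)}>0.$$

Hamming graphs are then monotone by Lemma 2. A Doob graph has the same intersection array as a product of copies of $K_4$. So its matrix $\Phi_\epsilon$ is also invertible, and its generator has the same coefficients in the basis $A_r$.

**The Petersen graph.** The adjacency eigenvalues $3$, $1$ and $-2$ give the eigenvalues $1+3\alpha+6\alpha^2$, $(1-\alpha)(1+2\alpha)$ and $(1-\alpha)^2$ of $\Phi_\epsilon$. Comparing eigenvalues shows that

$$L_\epsilon=\frac1{(1-\alpha)(1+2\alpha)}\Big(-4\alpha^2I+\alpha A_1+\frac{\alpha^2}{1+3\alpha+6\alpha^2}\,J\Big).$$

Its off-diagonal entries are positive.

**The cycle of length $2m+1$, for $m\ge2$.** Put $\tau=\alpha^{m+1}/(1+\alpha)<1/2$. By (1),

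$$H_\epsilon\Phi_\epsilon=(1-\alpha^2)(I-\tau A_m).$$

Since $A_m$ has row sums 2, the matrix $\Phi_\epsilon$ is invertible. Direct multiplication also gives

$$H_\epsilon\Psi_\epsilon=-2\alpha^2I+(1-\alpha^2)\sum_{r=1}^{m-1}\alpha^rA_r+\alpha^m\big(1-m\alpha(1-\alpha)\big)A_m.$$

The left-hand side equals $(1-\alpha^2)(I-\tau A_m)L_\epsilon$. Let $M=L_\epsilon+\frac{2\alpha^2}{1-\alpha^2}I-\alpha A_1$. Using $A_1A_m=A_{m-1}+A_m$, we obtain $(I-\tau A_m)M=F$, where

$$F=\sum_{r=2}^{m-1}\alpha^rA_r+\tau\alpha A_{m-1}+\theta A_m,\qquad\theta=\frac{\alpha^m\big[1+\alpha(1+\alpha)(\alpha+2-m)\big]}{(1+\alpha)^2}.$$

Hence $M=\sum_{l\ge0}(\tau A_m)^lF$.

For $m=2$ the bracket in $\theta$ is $1+\alpha^2+\alpha^3$, and for $m=3$ it is $1-\alpha+\alpha^3$. Both are positive, so $F\ge0$ and $M\ge0$. Thus $C_5$ and $C_7$ are monotone.

For $m\ge4$, take $\alpha=1/2$ and consider an entry at distance $m$, where $M$ and $L_\epsilon$ agree.

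- The term $l=0$ contributes $\theta=2^{-m}(23-6m)/18\le-2^{-m}/18$.
- The term $l=1$ involves only the entries of $F$ at distances 0 and 1, which are zero.
- The entries of $F$ are at most $1/2$, and $2\tau=\frac23\,2^{-m}\le\frac1{24}$. So the remaining terms contribute at most $\frac12\cdot\frac{(2\tau)^2}{1-2\tau}\le2^{-m}/69$.

The entry is therefore negative, and the odd cycles of length at least 9 are not monotone. This completes the proof of Theorem 2. □
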